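# Exact State Reconstruction in P-Time Event Graphs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Luenberger observer of Tirpák, Zorzenon, and Raisch estimates hidden firing times in P-Time Event Graphs (P-TEGs) whose internal transitions can all be delayed by disturbances. Under the same assumptions, and with integer time bounds, we ask whether a given P-TEG has at least one run whose output determines the firing times of all internal transitions. We prove that this is undecidable, both for P-TEGs with a single sensor and for P-TEGs with a single unmeasured internal transition. The same holds for weak detectability. The reconstruction problem is $\Sigma^1_1$-complete, already with one sensor. Without restrictions on the sensors, it remains undecidable for ordinary Timed Event Graphs. It is decidable if the internal transitions form a connected net with a marked circuit and finite upper bounds.

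## 1. Introduction

P-Time Event Graphs (P-TEGs) describe plants whose tasks are synchronized and must respect time windows (Khansa et al., 1996). Tirpák et al. (2026) designed a Luenberger observer that computes, in polynomial time, lower estimates of the firing times of unmeasured transitions. In their example, all but one of the final estimates equal the true values. The observer cannot know this, however, because other runs produce the same measurements.

In this paper, we study how far an observer can be improved in the direction of certainty. Call a run *determined* if its output fixes the firing times of all internal transitions. On a determined run, the Luenberger estimate computed from the whole output is exact. On any other run, no observer, linear or not, can guarantee exactness. A minimal requirement on a set of sensors is therefore that it determines at least one run.

We show that this requirement cannot be verified. For P-TEGs with integer bounds that satisfy the assumptions of Tirpák et al. (2026), we obtain the following results.

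- The existence of a determined run is undecidable, and so is weak detectability. This holds if only one internal transition is measured, and also if all but one are measured (Theorem 10 and Corollary 11).
- The existence of a determined run is $\Sigma^1_1$-complete, already with one sensor (Theorem 13). Hence neither the positive nor the negative instances can be enumerated.
- With arbitrary sets of sensors, it is undecidable even for Timed Event Graphs (TEGs), that is, without upper bounds (Corollary 12).
- It is decidable if the internal transitions form a connected net with a marked circuit and finite upper bounds (Proposition 14).

The difficulty is that a P-TEG makes no discrete choices. Its runs form a convex set, whose emptiness can be tested in polynomial time (Zorzenon and Raisch, 2025). All the logic of our reduction must therefore come from the requirement that one hidden dater be determined. This requirement forces the dater, after removal of a linear trend and rounding, to be a staircase. The staircase bounces between two lines of different slopes, and each bounce multiplies its height by a rational number.

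### 1.1 Related work

Hardouin et al. (2010, Proposition 4) give a sufficient condition for their TEG observer to be exact on all runs. Gazarik and Kamen (1999) give conditions for a residuation-based notion of weak observability of max-plus linear systems. Marking estimation in P-time Petri nets is studied by Bonhomme (2015).

Weak detectability (Shu et al., 2007) asks for a run along which the current state is eventually always known. It is PSPACE-complete for finite automata (Zhang, 2017). The results closest to ours are its undecidability for labeled Petri nets (Masopust and Yin, 2019) and for labeled timed automata (Zhang, 2022). Both models allow conflicts between transitions and allow several transitions to share a label. Our nets have neither feature.

Several of our tools are classical. The coding of counters by primes and fractions is due to Minsky (1967) and Conway (1972). Computing with bouncing signals is a standard technique for cellular automata (Fischer, 1965). The restarting machine in Proposition 1 follows Blondel et al. (2001), and the use of recurrence for $\Sigma^1_1$-hardness follows Harel (1986). Our rounding arguments are a form of digitization (Henzinger et al., 1992).

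**Notation.** We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$, and $\mathbb N_0$ for the nonnegative integers. Matrix operations are in the max-plus algebra: $\oplus$ is the maximum and $M^*$ is the Kleene star of $M$. We abbreviate $\lfloor k/(5V)\rfloor$ as $\lfloor k/5V\rfloor$, and similarly for $6V$.

## 2. Preliminaries

This section introduces the machines used in the reductions and translates them into arithmetic.

### 2.1 Counter machines

A *machine* has finitely many states, counters, and instructions. Each state $q$ comes with a set $Z(q)$ of counters. A *configuration* is a state $q$ together with counter values in $\mathbb N_0$ that vanish on $Z(q)$.

An instruction leads from a state $q$ to a state $q'\ne q$ and adds some $\eta\in\{-1,0,1\}$ to one counter. It is executable in a configuration with state $q$ if the result is again a configuration. Machines may be nondeterministic, and all counters are zero in the initial configuration. A zero test on a counter $c$ is performed by passing through a state $q$ with $Z(q)=\{c\}$.

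We use two classical facts. The halting problem for deterministic counter machines started with zero counters is undecidable (Minsky, 1967). Moreover, there is a uniformly decidable sequence of trees $T_e$ of finite sequences over $\mathbb N_0$ such that $\{e\mid T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete (Rogers, 1967, Chapter 16).

**Proposition 1.**

1. From a deterministic counter machine $\mathcal M_0$ one can compute a machine $\mathcal M$ with the following properties. If $\mathcal M_0$ does not halt, then $\mathcal M$ has an infinite computation from its initial configuration. If $\mathcal M_0$ halts, then $\mathcal M$ has no infinite computation from any configuration.
2. From $e$ one can compute a machine $\mathcal M$ and a state $q_*$ with the following properties. If $T_e$ has an infinite branch, then some computation from the initial configuration visits $q_*$ infinitely often. Otherwise, no computation from any configuration does so.

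*Proof.* Both machines work in rounds. A round starts by clearing all counters except one, called $c_*$.

In the first case, the round increments $c_*$ and simulates $c_*$ steps of $\mathcal M_0$, counting down a copy of $c_*$. It blocks if $\mathcal M_0$ halts. Each loop within a round decrements a counter that it does not increment. From any configuration, $\mathcal M$ therefore blocks or starts a new round, and the claim follows.

In the second case, $c_*$ codes a finite sequence, with $0$ coding the empty one. The round guesses a number and blocks unless it codes a node of $T_e$ that properly extends this sequence. It then stores the number in $c_*$ and visits $q_*$. After the first visit to $q_*$, successive rounds follow a branch of $T_e$, and every branch can be followed from the initial configuration. ∎

### 2.2 Arithmetic coding

Fix a machine $\mathcal M$. Assign distinct odd primes $\pi_q,\pi_c$ to its states and counters. If instruction $j$ leads from $q$ to $q'$ and adds $\eta$ to $c$, let
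$$\rho_j=2^{\nu_j}\,\pi_{q'}\,\pi_c^{\eta}/\pi_q .$$
Choose the exponents $\nu_j\in\mathbb N_0$ so that $\rho_1\ge2$ and $\rho_{j+1}\ge2\rho_j$. Let $V$ be a positive integer for which all the numbers
$$\sigma_j=V/(\rho_j-1)$$
are integers. Then $1\le\sigma_j\le V$ and $\sigma_{j+1}\le\sigma_j/2$. Let $N\ge7V$ be a power of two.

A *code* is a positive multiple of $N$ that is divisible by exactly one state prime $\pi_q$, not by $\pi_q^2$, and not by any $\pi_c$ with $c\in Z(q)$. It represents the configuration with state $q$ whose counter values are the exponents of the primes $\pi_c$. Other prime factors are ignored.

The set $\mathcal C$ of codes is periodic, with a computable period, and $2\mathcal C\subseteq\mathcal C$. If $q_0$ is the initial state, then $n_*=N\pi_{q_0}\ge21$ is a code of the initial configuration.

For $n\in\mathcal C$, the number $2\rho_jn$ is a code exactly when instruction $j$ is executable, and it then represents the next configuration. An *orbit* is an infinite sequence of codes with
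$$n_{i+1}=2\rho_{j_i}n_i,\qquad i\in\mathbb N_0.$$
Every orbit represents an infinite computation. Conversely, every infinite computation from the initial configuration is represented by an orbit with $n_0=n_*$.

Finally, define
$$\Gamma=\{7V\}\cup\{5V-\sigma_j\mid j\text{ an instruction}\}.$$

**Proposition 2.** The set $\Gamma$ is contained in $[\![4V,7V]\!]\setminus[\![5V,6V]\!]$. If $g,g',g''\in\Gamma$ and $g+g'=2g''$, then $g=g'$.

*Proof.* The first claim follows from $1\le\sigma_j\le V$. For the second, let $g<g''<g'$ be elements of $\Gamma$. Then $g=5V-\sigma_i$ and $g''=5V-\sigma_j$ with $i<j$, so $\sigma_j\le g''-g<V$. The difference $g'-g''$ is smaller than $\sigma_j$ if $g'\neq7V$, and larger than $2V$ otherwise. It thus differs from $g''-g$. ∎

## 3. P-time event graphs

We now fix the model, characterize what its output determines, and show how to build P-TEGs from inequalities.

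### 3.1 Model assumptions

A P-TEG is a Petri net in which every place has one upstream transition, one downstream transition, and an interval $[\tau^-,\tau^+]$ of allowed sojourn times. Throughout the paper, $\tau^-\in\mathbb N_0$ and $\tau^+\in\mathbb N_0\cup\{+\infty\}$. A TEG has $\tau^+=+\infty$ in all places.

We adopt the assumptions of Tirpák et al. (2026). Internal and output transitions fire as soon as they are enabled, and:

- **A1.** Places hold at most one initial token.
- **A2.** Each input or output transition is attached to one internal transition by an unmarked place with interval $[0,+\infty)$.
- **A3.** Initial tokens arrive at time $0$.
- **A4.** Each internal transition has its own unobservable input $w_i$, which can delay it.

We consider nets without observable inputs, which only strengthens the lower bounds. An internal transition is *measured* if an output is attached to it. An *inner place* is a place between internal transitions.

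Let $x_i(k)$ be the time of the $k$-th firing of internal transition $i$, with $x_i(0)=0$. A *trajectory* is a family of real, nondecreasing daters such that
$$\tau^-\le x_i(k)-x_j(k-m)\le\tau^+\qquad(k\ge1)\tag{1}$$
for every inner place from $j$ to $i$ with $m$ initial tokens. Trajectories are exactly the infinite runs without token deaths: by A4, each of them is generated by the disturbance $w=x$. The net is *consistent* if it has a trajectory.

The *output* $y=Cx$ consists of the daters of the measured transitions. As in Tirpák et al. (2026), we view $x$ as an infinite vector. The trajectories are then the real solutions of
$$x(0)=0,\qquad x\ge Mx,$$
where $M$ collects (1), the monotonicity of the daters, and the equality of the entries of $x(0)$.

### 3.2 What the output determines

An entry $a=(i,k)$ of a trajectory is *determined* if it has the same value in all trajectories with the same output. Let $O$ be the set of entries that are measured or have $k=0$, and put
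$$\hat x_a=\sup_{b\in O}\,(M^*_{ab}+x_b),\qquad \check x_a=\inf_{b\in O}\,(x_b-M^*_{ba}).$$
The vector $\hat x$ is the Luenberger estimate of Tirpák et al. (2026), computed from the whole output.

**Proposition 3.** Let $x$ be a trajectory with output $y$. Then $\hat x$ is the least trajectory with output $y$. An entry $a$ is determined if and only if $\hat x_a=\check x_a$.

*Proof.* Every trajectory $x'$ with output $y$ satisfies $x'\ge M^*x'$, hence $\hat x\le x'\le\check x$. The vector $\hat x$ satisfies $\hat x\ge M\hat x$ and $0\le\hat x\le x$, and it agrees with $x$ on $O$. It is therefore a trajectory with output $y$.

If $\hat x_a<\check x_a$, choose a real $\xi$ between them and set $x'_b=\max(\hat x_b,M^*_{ba}+\xi)$. This vector is real, because $M^*_{ba}\le x_b-x_a$. It satisfies $x'\ge Mx'$, agrees with $x$ on $O$, and has $x'_a>\hat x_a$. ∎

**Example 4.** In the net of Tirpák et al. (2026, Figure 1), the constraints read $x_2=x_3=y$ and
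$$1\le y(k)-x_1(k)\le5,\qquad 2\le x_1(k)-x_1(k-1)\le10.$$
Their run has $y=(4,10,20,31,\dots)$ and $x_1=(2,7,16,26,\dots)$. The estimate $\hat x_1(1)=2$ is correct, but this entry is not determined, since it could also be $3$. In contrast, the output $y(k)=10k+5$ forces $x_1(k)=10k$ for all $k$.

### 3.3 From inequalities to nets

A *lag system* has an origin $k_0$, finitely many real sequences called *signals*, and finitely many inequalities between signals of the form
$$v(k-d)\ge v'(k-d')+c\qquad\text{for all }k>k_0,\tag{2}$$
with $d,d'\in\mathbb N_0$ and $c\in\mathbb Z$. Each signal has prescribed integer values on $[\![k_0-d_{\max},k_0]\!]$, where $d_{\max}$ is the largest lag with which it occurs ($0$ if it does not occur). Some signals are *clocks*. Their later values are also prescribed integers, with eventually periodic increments.

**Proposition 5.** Let $\Lambda\ge1$ be an integer. Suppose that all prescribed increments of a lag system, and all increments of its solutions, are at least $-\Lambda$. Then one can compute a P-TEG satisfying A1–A4 whose trajectories correspond bijectively to the solutions. Each signal $v$ has a transition with dater
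$$x_v(\kappa)=v(k_0+\kappa)-v(k_0)+\Lambda\kappa.\tag{3}$$
Every other internal firing time is either a constant, or a firing time of a signal plus a nonnegative constant. Every bounded interval has the form $[\delta,\delta]$.

*Proof.* Call a place with interval $[\delta,\delta]$ an *exact delay* $\delta$. The construction has three parts.

*Clocks.* For a clock $v$, let $\delta_\kappa=\Lambda+v(k_0+\kappa)-v(k_0+\kappa-1)\ge0$, and suppose that $\delta_{\kappa+L}=\delta_\kappa$ for $\kappa>K$. Take transitions $c_1=v,c_2,\dots,c_{K+L}$, and let $c_{K+L+1}$ stand for $c_{K+1}$. Join $c_{i+1}$ to $c_i$ by an exact delay $\delta_i$ with one token. This forces $x_v(\kappa)=\delta_1+\dots+\delta_\kappa$, which is (3).

*Lags.* Put $v[0]=v$. For $d\in[\![1,d_{\max}]\!]$, join $v[d-1]$ to a new transition $v[d]$ by an exact delay $\Lambda+v(k_0-d+1)-v(k_0-d)$ with one token. By induction on $d$,
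$$x_{v[d]}(\kappa)=v(k_0+\kappa-d)-v(k_0-d)+\Lambda\kappa .$$

*Inequalities.* Each inequality (2) now reads $x_i(\kappa)\ge x_j(\kappa)+c'$ for all $\kappa\ge1$, with $c'\in\mathbb Z$. Add a transition $i'$ with two unmarked upstream places. One comes from $i$ and is an exact delay $\max(-c',0)$. The other comes from $j$ and has interval $[\max(c',0),+\infty)$. Together they impose exactly this inequality.

Give each transition that has no downstream place a self-loop with one token and interval $[0,+\infty)$, and attach the inputs required by A4. The daters obtained from a solution are nondecreasing by the choice of $\Lambda$. ∎

## 4. Limits of state reconstruction

### 4.1 Problem description

For a vector $v$ of firing times, let $v^t$ be obtained by replacing the entries larger than $t$ with $-\infty$. Thus $y^t$ is what has been measured up to time $t$.

**Definition 6.** A trajectory $x$ with output $y$ is

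- *tracked* if, for every $t$, all trajectories $x'$ with $(Cx')^t=y^t$ satisfy $x'^t=x^t$;
- *determined* if all its entries are determined;
- *eventually determined* if all but finitely many of its entries are determined.

A P-TEG in which all daters tend to infinity is *weakly detectable* if it has a trajectory such that, for all sufficiently large $t$, the time $t$ and the measurements $y^t$ fix the marking of the inner places at time $t$.

Each of the three properties of trajectories implies the next one. A tracked trajectory also witnesses weak detectability. We are interested in deciding whether such trajectories exist.

Section 4.2 associates with a machine a system of inequalities in two unknown sequences: a measured one, $s$, and a hidden one, $h$. Section 4.3 relates orbits to the solutions in which $s$ determines $h$. Sections 4.4 and 4.5 derive the lower bounds, and Section 4.6 gives a decidable case.

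### 4.2 Setting up the inequalities

We use the notation of Section 2.2. For $n\in\mathcal C$, define two intervals of $7V$ indices each:
$$I_n=[\![5Vn,\;5Vn+7V-1]\!],\qquad J_n=[\![6Vn-7V,\;6Vn-1]\!].$$
Since codes are multiples of $N$, the $I_n$ are pairwise disjoint, and so are the $J_n$. Four clocks are defined by the following table.

| Clock | Default value at $k$ | Exception, for each $n\in\mathcal C$ |
|---|---|---|
| $s^+$ | $\lfloor k/5V\rfloor+1$ | $n$ for $k\in I_n\setminus\{\min I_n\}$ |
| $h^+$ | $\lfloor k/5V\rfloor+3$ | $n$ for $k=\max I_n$ |
| $s^-$ | $\lfloor k/6V\rfloor-1$ | $n-1$ for $k\in J_n\setminus\{\max J_n\}$ |
| $h^-$ | $\lfloor k/6V\rfloor-3$ | $n-1$ for $k=\min J_n$ |

Their increments are eventually periodic because $\mathcal C$ is periodic. The exceptions lower $s^+,h^+$ and raise $s^-,h^-$.

Let $D=35V$ and $k_0=5Vn_*+42V-1$. The past of $s$ is prescribed as follows. Split $[\![5Vn_*,k_0]\!]$ into six intervals of length $7V$, and give $s$ the values $n_*,\dots,n_*+5$ on them, in this order. Then add $1$ at the first index of each interval, and subtract $1$ at the last index of each interval except the first.

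For all $k>k_0$, we require
$$s(k)-s(k-1)\le3,\tag{4a}$$
$$s(k)-s(k-d+1)\ge-1\qquad\text{for }d\in[\![2,D]\!]\setminus\Gamma,\tag{4b}$$
$$s(k)-s(k-g-g'+1)\ge0\qquad\text{for }g,g'\in\Gamma,\ g\ne g',\tag{4c}$$
$$s(k)-s(k-D)\ge3,\tag{4d}$$
$$s^-(k)\le s(k)\le s^+(k).\tag{4e}$$
The sequence $h$ is defined for $k>k_0$ and must satisfy
$$h\text{ is nondecreasing},\qquad\alpha(k)\le h(k)\le\beta(k),\tag{5}$$
where
$$\alpha(k)=\max\{s(k)-1,\,h^-(k)\},\qquad\beta(k)=\min\{s(k)+1,\,h^+(k)\}.$$

Let $(s,h)$ be a solution. By (4e), $\alpha$ and $\beta$ tend to infinity. For this $s$, the least and the greatest solution of (5) are
$$\underline h(k)=\max_{k_0<l\le k}\alpha(l),\qquad\overline h(k)=\min_{l\ge k}\beta(l).\tag{6}$$

A *block* of $h$ is a maximal interval $[\![p,p']\!]$ on which $h$ is constant. This constant $n$ is its *level*, and $p'-p+1$ is its *length*. The block has a *peak* if $s(p)=n+1$, and a *trough* if $s(p')=n-1$.

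A peak fixes the level from below, and a trough fixes it from above. Inequality (4c) will make consecutive blocks equally long. The length can change only where a clock takes over the role of a peak or a trough.

### 4.3 Solving the inequalities

The *staircase* of an orbit $(n_i)$ is the sequence that equals $n$ on $[\![p_n,p_{n+1}-1]\!]$ for each $n\ge n_0$. Here $p_{n_0}=5Vn_0$ and
$$p_{n+1}-p_n=\begin{cases}7V&\text{if }n_i\le n<2n_i,\\ 5V-\sigma_{j_i}&\text{if }2n_i\le n<n_{i+1}.\end{cases}$$
Write $\sigma=\sigma_{j_i}$. Since $\sigma(n_{i+1}-2n_i)=2Vn_i$, induction on $i$ gives
$$\big(p_n-5Vn,\ 6Vn-p_n\big)=\begin{cases}\big(2V(n-n_i),\ V(2n_i-n)\big)&\text{if }n_i\le n\le2n_i,\\ \big(\sigma(n_{i+1}-n),\ (V+\sigma)(n-2n_i)\big)&\text{if }2n_i\le n\le n_{i+1}.\end{cases}\tag{7}$$
Thus $5Vn\le p_n\le6Vn$. The first bound is attained exactly at the $n_i$, and the second exactly at the $2n_i$. The block of level $n_i$ is $I_{n_i}$, and the block of level $2n_i-1$ is $J_{2n_i}$.

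**Example 7.** To illustrate the geometry, take $V=\sigma=1$, so that $\rho=2$. Start from $p_8=40=5\cdot8$. Eight blocks of length $7$ lead to $p_{16}=96=6\cdot16$. Sixteen blocks of length $4$ then lead to $p_{32}=160=5\cdot32$. The round trip has multiplied the level by $2\rho=4$.

**Proposition 8.** System (4)–(5) always has a solution. If there is an orbit with $n_0=n_*$, then there is a solution in which every block $[\![p,p']\!]$ has length at most $7V$ and satisfies
$$\alpha(p)=\beta(p').\tag{8}$$

*Proof.* Suppose that such an orbit exists, and let $h$ be its staircase. Let $s=h$, except that every block other than the $J_{2n_i}$ receives a peak, and every block other than the $I_{n_i}$ receives a trough. This agrees with the prescribed past, and a block starts at $k_0+1$.

*Inequalities (4a)–(4d).* We have $|s-h|\le1$. The sequence $h$ increases by at most $1$ in one step and by at least $5$ in $D$ steps. This gives (4a) and (4d).

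A decrease of $s$ by $2$ occurs only from the peak to the trough of the same block. All block lengths belong to $\Gamma$, so (4b) holds.

An interval of $g+g'>7V$ indices meets at least two blocks. It can violate (4c) only if it consists of exactly two whole blocks, the first with a peak and the second with a trough. By construction, two such blocks have the same length $g''$. Then $g+g'=2g''$, which Proposition 2 excludes.

*Clock bounds.* By (7), we have $\lfloor k/6V\rfloor\le h(k)\le\lfloor k/5V\rfloor$, so the default bounds hold. It remains to check the exceptions, for each code $n$.

Consider $I_n$. If $n<n_0$, it lies before $k_0$. If $n=n_i$, it is a block of level $n$ without a trough, and the bounds hold. Otherwise, $n$ differs from every $n_i$ by at least $N\ge7V$, and (7) gives $p_n\ge5Vn+7V$. Then $h\le n-1$ and $s\le n$ on $I_n$.

Consider $J_n$. If $n=2n_i$, it is a block of level $n-1$ without a peak, and the bounds hold. Otherwise, $h(k)\ge n$ and hence $s(k)\ge n-1$ for all $k\in J_n$ with $k>k_0$. This is clear for $n<n_0$. For $n\ge n_0$, it holds because (7) gives $p_n\le6Vn-7V$.

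*Equality (8).* Let $[\![p,p']\!]$ have level $n$. Either it has a peak or $h^-(p)=n$. Either it has a trough or $h^+(p')=n$. Hence $\alpha(p)=n=\beta(p')$.

Finally, without assuming an orbit, continue the six prescribed intervals by blocks of length $5V$ and levels $n_*+6,n_*+7,\dots$, and put $s=h$ on them. For these levels, $p_n-5Vn=12V$. For all $n\ge n_*$, we have $6Vn-p_n\ge V(n-12)\ge7V$. The verification of (4)–(5) above therefore applies again. ∎

The converse holds even if $h$ is determined only from some index on.

**Proposition 9.** Let $(s,h)$ solve (4)–(5), and suppose that $\underline h(k)=\overline h(k)$ for all large $k$. Then there is an orbit whose staircase agrees with $\lceil h\rceil$ for all large $k$.

*Proof.* Rounding up is monotone and commutes with the addition of integers. It therefore preserves (4)–(5) and commutes with the maxima and minima in (6), which are attained. We may thus assume that $s$ and $h$ are integer-valued.

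By (4d) and (5),
$$h(k+D)\ge s(k+D)-1\ge s(k)+2\ge h(k)+1.$$
So all blocks have length at most $D$. We discard finitely many blocks, so that the remaining ones have level at least $8$, and $\underline h=h=\overline h$ holds on them and at the index preceding them.

*Step 1: a block of level $n$ without a trough is $I_n$, with $n\in\mathcal C$. A block of level $n$ without a peak is $J_{n+1}$, with $n+1\in\mathcal C$. All lengths belong to $\Gamma$.*

Let the block be $[\![p,p']\!]$. Since $\underline h(p-1)<n=\underline h(p)$, we have $\alpha(p)=n$. Since $\overline h(p')=n<\overline h(p'+1)$, we have $\beta(p')=n$.

By (4e), the default value of $h^+$ exceeds $s+1$, and the default value of $h^-$ is below $s-1$. Hence, if there is no trough, then $n\in\mathcal C$ and $p'=\max I_n$. If there is no peak, then $n+1\in\mathcal C$ and $p=\min J_{n+1}=6Vn-V$. Both cannot happen, since $6Vn-V>5Vn+7V-1$ for $n\ge8$.

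A block without a trough therefore has a peak, so $n+1\le s^+(p)$. The default bound gives $p\ge5Vn$, so $p\in I_n$. The exception then forces $p=\min I_n$.

A block without a peak has a trough, so $s^-(p')\le n-1$. The default bound gives $p'<6V(n+1)$, so $p'\in J_{n+1}$. The exception then forces $p'=\max J_{n+1}$.

In these two cases the length is $7V$. In a block with both a peak and a trough, $s(p')-s(p)=-2$. Its length lies in $[\![2,D]\!]$, and hence in $\Gamma$ by (4b).

*Step 2: consecutive levels differ by one.*

Let $B$ and $B'$ be consecutive blocks, of levels $n<n'$. There are three cases.

- If $B$ has a trough and $B'$ has a peak, then (4a) gives $(n'+1)-(n-1)\le3$.
- If $B$ has no trough, then $B'$ starts at $5Vn+7V<6Vn'-V$. By Step 1, $B'$ has a peak, and (4e) gives $n'+1\le n+2$.
- If $B$ has a trough and $B'$ has no peak, then $B$ ends at $6Vn'-V-1$. Now (4e) gives $n-1\ge n'-2$.

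In each case $n'=n+1$.

*Step 3: the lengths follow an orbit.*

Let $p_n$ be the first index and $\ell_n$ the length of the block of level $n$. Suppose that block $n-1$ has a peak and block $n$ has a trough. From this peak to this trough, $s$ decreases by $1$. By (4c), we get $\ell_{n-1}=\ell_n$.

Consequently, by Step 1, $\ell_{n-1}\ne\ell_n$ implies $n\in\mathcal C$ and one of
$$\text{(I)}\quad\ell_n=7V,\ \ p_n=5Vn;\qquad\qquad\text{(J)}\quad\ell_{n-1}=7V,\ \ p_n=6Vn.$$
The length changes infinitely often. Otherwise $k/h(k)$ would converge to an element of $\Gamma$. By (4e) and (5) this limit would lie in $[5V,6V]$, contradicting Proposition 2.

A change of type (I) switches to length $7V$, and a change of type (J) switches away from it. The two types therefore alternate. Let $n<m<n'$ be consecutive changes of types (I), (J), (I). Then
$$5Vn+7V(m-n)=6Vm,$$
so $m=2n$. Between $m$ and $n'$ the length is $5V-\sigma_j$ for some $j$, and
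$$6Vm+(5V-\sigma_j)(n'-m)=5Vn'.$$
This gives $n'=(1+V/\sigma_j)m=2\rho_jn$. The changes of type (I) thus form an orbit, and from the first of them on, $h$ is its staircase. ∎

### 4.4 Undecidability

**Theorem 10.** From a deterministic counter machine $\mathcal M_0$ one can compute a consistent P-TEG with integer bounds, satisfying A1–A4, with two distinguished internal transitions $s$ and $h$. The following holds for every set of measured transitions that contains $s$ but not $h$.

1. If $\mathcal M_0$ does not halt, the P-TEG has a tracked trajectory.
2. If $\mathcal M_0$ halts, then on every trajectory infinitely many firing times of $h$ are not determined, and the P-TEG is not weakly detectable.

*Proof.* Form (4)–(5) for the machine of Proposition 1(1).

*The net.* Provisionally set $h^\pm(k_0)=s(k_0)$, and choose an integer $\Lambda\ge1$ such that all increments of the four clocks are at least $-\Lambda$. The increments of $s$ are at least $-1$, by (4b) with $d=2$ and by the definition of its past. Put
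$$\Theta=7V(\Lambda+3),$$
and reset $h^\pm(k_0)=s(k_0)-\Theta$. This only increases the first increments of these two clocks.

Apply Proposition 5 to the signal $s$, the four clocks, and the inequalities (4). Then add two internal transitions $h$ and $s'$, with their unobservable inputs, and the following places.

| From | To | Tokens | Interval |
|---|---|---|---|
| $s$ | $h$ | 0 | $[\Theta-1,+\infty)$ |
| $s$ | $s'$ | 0 | $[\Theta+1,\Theta+1]$ |
| $h$ | $s'$ | 0 | $[0,+\infty)$ |
| $h^-$ | $h$ | 0 | $[0,+\infty)$ |
| $h$ | $h^+$ | 0 | $[0,+\infty)$ |
| $h$ | $h$ | 1 | $[\Lambda,+\infty)$ |
| $s'$ | $s'$ | 1 | $[0,+\infty)$ |

For $\kappa\ge1$, write
$$x_h(\kappa)=h(k_0+\kappa)-s(k_0)+\Theta+\Lambda\kappa.$$
The new places express (5), together with $x_h(1)\ge\Lambda$. The latter condition is redundant, since $x_h(1)\ge\Theta-1$. Trajectories therefore correspond bijectively to solutions of (4)–(5), and all their daters tend to infinity. The net is consistent by Proposition 8.

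*Claim 1.* There is an orbit starting from $n_*$. Let $x$ be the corresponding trajectory from Proposition 8, and let $x'$ be a trajectory with $(x'_s)^t=(x_s)^t$. Every firing time of a transition other than $h$ is a constant, or a firing time of $s$ plus a nonnegative constant. So $x^t$ and $x'^t$ agree on all these transitions.

Suppose that $h$ fires for the $\kappa$-th time no later than $t$ in one of the two trajectories. In that trajectory, the $\kappa$-th firing of $s$ occurs by time $t-\Theta+1$. By (4a), the next $7V-1$ firings of $s$ occur by time
$$t-\Theta+1+(7V-1)(\Lambda+3)\le t.$$
The two trajectories thus have the same sequence $s$ up to the end of the block of $x$ that contains $k_0+\kappa$. By (5) and (8), they have the same $h$ on this block. Hence $x_h(\kappa)=x'_h(\kappa)$, and $x$ is tracked.

*Claim 2.* There is no orbit. Take any trajectory. By Proposition 9, $\underline h(k)<\overline h(k)$ for infinitely many $k$. Replacing $h$ by $\underline h$ or by $\overline h$ gives two trajectories with the same output as the original one. So infinitely many firing times of $h$ are not determined.

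For each such firing, let $t$ be the earlier of its two times. At time $t$, the two trajectories have different markings in the place from $s$ to $h$. These times $t$ are unbounded, so the net is not weakly detectable. ∎

**Corollary 11.** For consistent P-TEGs with integer bounds satisfying A1–A4, weak detectability is undecidable. So is the existence of a tracked, of a determined, and of an eventually determined trajectory. Each of these problems is undecidable with a single output, and also with a single unmeasured internal transition.

*Proof.* In Theorem 10, measure either $s$ alone or every internal transition except $h$. Each property then holds if and only if $\mathcal M_0$ does not halt. ∎

Upper bounds can be traded for additional hidden transitions. This brings the result to ordinary max-plus linear systems.

**Corollary 12.** For TEGs with integer bounds satisfying A1–A4, the existence of a determined trajectory is undecidable.

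*Proof.* Take the net of Theorem 10, with every internal transition measured except $h$. Each place with a finite upper bound is an exact delay $\delta$ between measured transitions, say from $j$ to $i$, with $m$ tokens. Replace it by a new unmeasured transition $z$ and two places. The first goes from $j$ to $z$, with $m$ tokens and interval $[\delta,+\infty)$. The second goes from $z$ to $i$, with no token and interval $[0,+\infty)$. The result is a TEG.

In any trajectory of this TEG, the dater of $z$ can be replaced by $x_j(\kappa-m)+\delta$ or by $x_i(\kappa)$, for all $\kappa\ge1$, without changing the output. In a determined trajectory these two sequences therefore coincide, for every replaced place.

For an output that satisfies all these equalities, the daters of the new transitions are fixed, and the trajectories of the two nets with that output correspond bijectively. Hence the TEG has a determined trajectory if and only if the P-TEG has one. ∎

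### 4.5 Degree of undecidability

A firing time may become determined only through measurements that arrive much later. This allows a P-TEG to express that an event recurs infinitely often.

**Theorem 13.** For P-TEGs with integer bounds satisfying A1–A4, the existence of a determined trajectory and the existence of an eventually determined trajectory are both $\Sigma^1_1$-complete. Hardness holds with a single output.

*Proof.* Each entry of $M^*$ is the supremum of an enumerable set of integer path weights. By Proposition 3, being a determined or an eventually determined trajectory is therefore an arithmetical property of a sequence of reals. Both problems thus belong to $\Sigma^1_1$.

For hardness, form (4)–(5) for the machine of Proposition 1(2). Let $\pi=\pi_{q_*}$ and $P=5V\pi$. Add two clocks,
$$r^+(k)=\lfloor k/5V\rfloor+1,\qquad r^-(k)=\begin{cases}r^+(k)-1&\text{if }P\mid k,\\ r^+(k)&\text{otherwise.}\end{cases}$$
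Add also a signal $r$, whose prescribed past is given by the formula for $r^+$, subject to
$$r^-(k)\le r(k)\le r^+(k),\qquad s(k)\le r(k),\qquad r(k)-r(k-P)\le\pi.\tag{9}$$
The increments of $r$ are at least $-1$. We can therefore build the net as in Theorem 10, applying Proposition 5 to (4) and (9) together. Only $s$ is measured.

Put $f=r^+-r$. Then (9) says that $f$ vanishes outside the multiples of $P$, is nondecreasing along these multiples, and satisfies
$$0\le f(k)\le\min\{1,\ r^+(k)-s(k)\}.$$
By (4e), the choice $f=0$ is always possible.

Suppose that $T_e$ has an infinite branch. Then there is an orbit starting from $n_*$ with $\pi\mid n_i$ for infinitely many $i$. Take the solution constructed from it in Proposition 8, and $f=0$. By (8), $s$ determines $h$. The peaks of the blocks $I_{n_i}$ give $s(5Vn_i)=r^+(5Vn_i)$. So every admissible $f$ vanishes at infinitely many multiples of $P$, and hence everywhere. The trajectory is determined.

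Conversely, take an eventually determined trajectory. By Proposition 9, $\lceil h\rceil$ eventually agrees with the staircase of an orbit $(n_i)$. Moreover,
$$\liminf_{k\to\infty,\ P\mid k}\big(r^+(k)-s(k)\big)=0.$$
Otherwise, $f$ could be either zero or a small positive constant at all large multiples of $P$, and infinitely many entries would not be determined.

Thus $\lceil s(5Vn)\rceil=n+1$ for infinitely many multiples $n$ of $\pi$. For these $n$, (5) gives $\lceil h(5Vn)\rceil\ge n$. If $n$ is large, this means $p_n\le5Vn$, so $n$ is one of the $n_i$ by (7). The orbit therefore represents a computation that visits $q_*$ infinitely often, and $T_e$ has an infinite branch. ∎

### 4.6 A decidable case

The observer of Tirpák et al. (2026) applies to nets with infinitely many reachable markings. Our reduction exploits this generality: the clocks run at two different rates, and tokens accumulate between them. If the time windows keep all transitions close together, the problems of Theorem 13 become decidable.

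**Proposition 14.** Consider P-TEGs with integer bounds satisfying A1–A4 in which all inner places have finite upper bounds. Suppose that the internal transitions and inner places form a connected graph, which contains a circuit with at least one token. For these P-TEGs, the existence of a determined trajectory and the existence of an eventually determined trajectory are decidable.

*Proof.* Let transition $1$ lie on the circuit. Summing the upper bounds along the circuit, and using monotonicity, bounds $x_1(k)-x_1(k-1)$. By (1) and connectedness, one can then compute $\Delta$ such that $|x_i(k)-x_1(k-1)|\le\Delta$ for all trajectories, all $i$, and all $k\ge1$.

It suffices to consider integer trajectories. Given $x$, choose $\theta\in(0,1)$ such that no $x_a+\theta$ is an integer. The map $\xi\mapsto\lfloor\xi+\theta\rfloor$ is monotone, fixes $0$, and commutes with the addition of integers, so it takes $x$ to a trajectory. It is also constant near each $x_a$, so it preserves every equality $\hat x_a=x_a=\check x_a$. By Proposition 3, determined entries remain determined.

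Let $x$ be an integer trajectory. An entry $a$ is not determined if and only if there is an integer trajectory $x'$ with the same output, with $|x'-x|\le1$ everywhere, and with $x'_a\ne x_a$. To obtain such an $x'$, take any trajectory with the same output that differs at $a$. Round it up or down so that it still differs there, and clamp it between $x-1$ and $x+1$. These operations preserve the constraints and the output.

Encode $x$ by the infinite word whose $k$-th letter is $(x_i(k)-x_1(k-1))_i$, and encode $x'$ by the word whose $k$-th letter is $x'(k)-x(k)$. Both alphabets are finite, and each constraint involves at most two consecutive positions. Both problems can therefore be written as sentences of the monadic second-order theory of $(\mathbb N_0,<)$, which is decidable (Büchi, 1962). ∎
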